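\documentclass[prl,aps,onecolumn,amsmath,amssymb,amsfonts]{revtex4}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\phic}{\phi_\textsf{C}}
\begin{document}
\title{Cooperation under fluctuating environments that never reverse selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Extrinsic noise can turn the exponentially small probability that cooperators take over a population of size $N$ into a power law, by creating periods in which they are the fitter type. We ask what noise can achieve without such periods. We consider the Moran prisoner's dilemma with bounded payoffs, driven by any stationary reversible Markov noise that obeys a logarithmic Sobolev inequality. When the cost of cooperation is never negative but comes arbitrarily close to zero, we prove a formula for the logarithm of the fixation probability, exact to leading order as $N\to\infty$ at every fixed correlation time. It yields stretched exponentials $\exp(-CN^\gamma)$ with explicit $C$, and every $\gamma\in[1/2,1)$ occurs; folded Ornstein-Uhlenbeck noise gives $\gamma=3/4$. No noise in this class does better than $\gamma=1/2$, and telegraph noise is optimal for given mean, variance and relaxation time. Under a regular-variation condition we also find the time that a successful invasion takes to pass between two interior densities.
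\end{abstract}

\maketitle

How costly cooperation becomes established is a basic question of evolutionary game theory, and the prisoner's dilemma (PD) is its standard model~\cite{Nowak}. In a finite population, cooperators can displace defectors through demographic fluctuations alone. In a static environment, however, the cooperation fixation probability (CFP) is exponentially small in the population size $N$~\cite{Antal}.

Assaf, Mobilia and Roberts~\cite{AMR} found semiclassically that Gaussian extrinsic noise (EN) can change this exponential into a power law; see also~\cite{Shnerb}. They obtained such a law for a fluctuating selection strength, and also for a fluctuating cost-to-benefit ratio that is meant to stay between $0$ and $1$. Gaussian noise does not respect such a constraint. Along the optimal path of Ref.~\cite{AMR}, a selection strength of mean $s_0$ takes the value $s_0(1-z)/(1+z)$, where $z$ is the local ratio of extrinsic to demographic noise. The power law arises for $z\gg1$, so it describes fixation during a period in which cooperators are \emph{favored}. In this work we ask how much EN can help if cooperators are never favored, and answer the question for a broad class of reversible Markov noises. The answer depends on how the noise approaches neutrality, and covers a continuum of stretched exponentials. All proofs are given in the Supplemental Material (SM).

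We use the Moran model of Ref.~\cite{AMR}, with no diffusion approximation. There are $n$ cooperators, with density $x=n/N$, and we write $a(x)=x(1-x)$. For benefit $b$, cost $c$ and selection strength $s$, the fitnesses are $f_\textsf{C}=1+s(bx-c)$ and $f_\textsf{D}=1+sbx$, with population mean $\bar f=1+s(b-c)x$. Time is measured in generations, and $n\to n\pm1$ at rates $NT_n^\pm$, where
\begin{equation}\label{rates}
T_n^+=\frac{af_\textsf{C}}{\bar f}=a[1-(1-x)g],\qquad
T_n^-=\frac{af_\textsf{D}}{\bar f}=a[1+xg],\qquad g=\frac{u}{\bar f},\qquad u=sc .
\end{equation}
Any of $s,b,c$ may be measurable functions of an autonomous noise $\xi(t)$, so that $g=g(x,\xi)$. Throughout we assume the following.

(A1) The noise is a stationary, reversible, right-continuous Markov process that does not depend on $N$. Let $\mu$ be its stationary law, $\langle\cdot\rangle$ the $\mu$-average, $L$ its generator and $\cE(f)=-\langle fLf\rangle$ its Dirichlet form. For some $C_0$, the logarithmic Sobolev inequality $\langle f^2\ln f^2\rangle\le C_0\,\cE(f)$ holds whenever $\langle f^2\rangle=1$.

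(A2) Selection is bounded and never favors cooperators: $0\le sc\le sb\le1/4$. Moreover, $\langle u\rangle>0$.

Assumption (A1) holds for the Ornstein-Uhlenbeck (OU) process and for every irreducible reversible chain with finitely many states~\cite{Gross}. It implies that $L$ has a spectral gap $1/\tau_c$. For OU and telegraph noise, the relaxation time $\tau_c$ is the usual correlation time.

We start from $n_0\ge1$ cooperators with $n_0/N\to x_0\in[0,1)$, which includes a single cooperator, and denote the CFP by $\phic$. We also consider the auxiliary model of Ref.~\cite{AMR}, in which $T^-_{n_0}$ is set to zero, and denote its mean fixation time (MFT) by $\tau$. The symbol $\simeq$ always means that the ratio of the two sides tends to $1$.

If $u\ge u_{\min}>0$, then $T^+_n/T^-_n\le\varrho=1-4u_{\min}/5$. Hence $\varrho^{-n}$ is a supermartingale, and $\phic\le\varrho^{N-n_0}$ remains exponentially small. The case of interest is therefore $\operatorname{ess\,inf}u=0$. To describe it, we introduce the ground-state energy
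\begin{equation}\label{Lambda}
\Lambda_x(q)=\inf_{\langle f^2\rangle=1}\left\{\cE(f)+q\,\langle g(x,\cdot)f^2\rangle\right\},\qquad q\ge0,
\end{equation}
and define $Q(x)>0$ and the action $S$ by
\begin{equation}\label{action}
Q(x)^2=Na(x)\,\Lambda_x\big(Q(x)\big),\qquad S=\int_{x_0}^1\frac{Q(x)}{a(x)}\,dx .
\end{equation}

\textbf{Theorem 1.} \emph{Let the functions $s,b,c$ be independent of $N$, with $\operatorname{ess\,inf}u=0$. Then $S=o(N)$, $\liminf S/\sqrt N>0$, and}
\begin{equation}\label{main}
-\ln\phic\simeq\ln\tau\simeq S\qquad(N\to\infty).
\end{equation}
\emph{Equation~(\ref{main}) also holds when these functions depend on $N$, provided that $S/\ln N\to\infty$ and $S/N\to0$.}

The heuristic behind Eq.~(\ref{action}) is simple. For small momentum $p$, the population's Hamiltonian is $Na(p^2-pg)$. Averaging over the noise replaces $Napg$ by $\Lambda_x(Nap)$, and Eq.~(\ref{action}) is the zero-energy condition with $Q=Nap$. A successful sweep lasts a time of order $N/S\to\infty$, so any fixed correlation time is short in comparison. Yet the noise cannot be treated as white, because $Q\to\infty$ probes its extreme fluctuations. As a formal check outside (A2), inserting the Gaussian expression $\Lambda(q)=cs_0q-c^2\sigma^2\tau_cq^2$, with $\sigma^2$ the variance of $s$, reproduces Eq.~(9) of Ref.~\cite{AMR}.

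A first consequence is a sharp limit on what such noise can achieve.

\textbf{Theorem 2.} \emph{If the functions $s,b,c$ are independent of $N$, then}
\begin{equation}\label{barrier}
\liminf_{N\to\infty}\frac{-\ln\phic}{\sqrt N}\ \ge\ \frac{2\arccos\sqrt{x_0}}{\sqrt{\tau_c}}\;\frac{\langle u\rangle}{\sqrt{\langle u^2\rangle}} .
\end{equation}
\emph{The limit exists and equality holds for telegraph noise that switches $u$ between $0$ and a positive value.}

Thus a power law is impossible under (A1) and (A2). If only $s$ fluctuates, with given mean $s_0$, variance $\sigma^2>0$ and relaxation time, then to leading order no environment helps cooperators more than one that switches between $s=0$ and $s=s_0+\sigma^2/s_0$.

Next we describe how fixation proceeds. For $x_0<y<y'<1$, let $\Theta(y,y')$ be the time between the first visits to $\lceil Ny\rceil$ and $\lceil Ny'\rceil$.

\textbf{Theorem 3.} \emph{Let the functions $s,b,c$ be independent of $N$. Suppose that, for some $\alpha\in[0,1)$, $\Lambda_x(\theta q)/\Lambda_0(q)\to\theta^\alpha$ as $q\to\infty$ for all $x\in[0,1]$ and $\theta>0$. Put $\gamma=1/(2-\alpha)$ and let $Q_N>0$ solve $Q_N^2=N\Lambda_0(Q_N)$. Then}
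\begin{equation}\label{sweep}
-\ln\phic\simeq Q_N\int_{x_0}^1a(x)^{\gamma-1}dx,\qquad
\Theta(y,y')\simeq\frac{\gamma N}{Q_N}\int_y^{y'}a(x)^{-\gamma}dx ,
\end{equation}
\emph{where the second relation holds in probability, conditionally on fixation.}

The first-passage times of a successful invasion therefore follow $\dot x\propto[x(1-x)]^\gamma$ instead of the logistic law. For a single cooperator, letting $N\to\infty$ and then $y\to0$ gives
\begin{equation}\label{product}
\frac{\Theta(y,1-y)\,|\ln\phic|}{N}\ \longrightarrow\ \gamma\,\mathrm B(\gamma,\gamma)\,\mathrm B(1-\gamma,1-\gamma)=\frac{2\pi\gamma\cot\pi\gamma}{1-2\gamma},
\end{equation}
where $\mathrm B$ is the beta function and the value at $\gamma=1/2$ is $\pi^2/2$. All parameters of the game and of the noise have dropped out, except $\gamma$.

To make these results explicit, fix $b>c>0$ and let $\xi$ be the centered OU process with variance $\sigma^2$ and correlation time $\tau_c$. We cap $s$ at $1/(4b)$ to satisfy (A2); the cap does not enter the results. If $s=k|\xi-\xi_*|^\beta$ with $k,\beta>0$, then Theorem 3 applies with
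\begin{equation}\label{beta}
\alpha=\frac{2}{\beta+2},\qquad\gamma=\frac{\beta+2}{2\beta+2},\qquad
Q_N\simeq\left[e_\beta\,(\sigma^2/\tau_c)^{1-\alpha}(ck)^\alpha N\right]^\gamma ,
\end{equation}
where $e_\beta$ is the lowest eigenvalue of $-d^2/dy^2+|y|^\beta$ on the line. Every $\gamma\in(1/2,1)$ arises in this way. For a single cooperator and $s_0>0$ we obtain in particular
\begin{equation}\label{table}
-\ln\phic\simeq
\begin{cases}
\pi\sqrt{\nu N/\tau_c}, & s=\max(s_0+\xi,0),\\[2pt]
(\pi/4\sigma)\sqrt{N/\tau_c}\,\ln N, & s=s_0e^{\xi},\\[2pt]
\mathrm B(\tfrac23,\tfrac23)\,(cs_0N^2/\tau_c)^{1/3}, & s=s_0\xi^2/\sigma^2,\\[2pt]
\mathrm B(\tfrac34,\tfrac34)\,e_1^{3/4}\,(c^2\sigma^2N^3/\tau_c)^{1/4}, & s=|s_0+\xi| .
\end{cases}
\end{equation}
Here $-e_1=-1.0187\ldots$ is the first zero of the derivative of the Airy function. The number $\nu$ is the smallest positive index for which the parabolic cylinder function $D_\nu(s_0/\sigma)$ vanishes; for example, $\nu=2$ when $\sigma=s_0$. The first and last lines of Eq.~(\ref{table}) are two obvious ways to keep the selection strength of Ref.~\cite{AMR} nonnegative. They differ only when $s_0+\xi<0$, yet their exponents are different. In the last line the leading term does not depend on $s_0$, and the product~(\ref{product}) equals $3\pi$.

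Finally, let $s,b>0$ be fixed and let the cost-to-benefit ratio fluctuate as $c/b=\min(|r_0+\xi|,r_1)$ with $0<r_1<1$. The game is then a strict PD at almost all times, and
\begin{equation}\label{ratio}
-\ln\phic\simeq e_1^{3/4}\left(\frac{s^2b^2\sigma^2N^3}{\tau_c}\right)^{1/4}\int_{x_0}^1\frac{dx}{a(x)^{1/4}\sqrt{1+sbx}} .
\end{equation}
When the constraint on the ratio is enforced in this way, Eq.~(\ref{ratio}) replaces the algebraic large-$N$ decay given by Eq.~(11) of Ref.~\cite{AMR}.

The closest earlier result is due to Grey and Lu~\cite{GreyLu}. For supercritical branching processes in independent, identically distributed environments, they showed under regularity conditions that the extinction probability from $k$ individuals behaves like $\exp(-C\sqrt k)$ when the worst environmental state is critical. A stretched-exponential extinction time was also argued for, and observed numerically, in a logistic model with telegraph noise at the border between its power-law and exponential phases~\cite{YSS}. For environments with independent increments, implicit equations akin to Eq.~(\ref{action}) govern the tails of exponential functionals of subordinators~\cite{Rivero}. Hamiltonians given by a principal eigenvalue are classical in the theory of averaging~\cite{FW}, and an approximate semiclassical treatment of fixation under fluctuating selection appears in Ref.~\cite{Pande}. To our knowledge, the formula~(\ref{main}) for correlated noise and frequency-dependent selection, the laws~(\ref{beta})--(\ref{ratio}), the sharp bound~(\ref{barrier}) and the sweep law~(\ref{sweep}) are new. The proof requires estimates that are uniform in the diverging parameter $Q$, and we obtain them from forward and reverse hypercontractivity~\cite{Gross,MOS}.

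In this work, we have determined how far EN satisfying (A1) can promote cooperation without ever favoring it. Noise that approaches neutrality removes the exponential dependence on $N$, but cannot improve on $\exp(-C\sqrt N)$. In this regime the correspondence between $\phic$ and $1/\tau$ proposed in Ref.~\cite{AMR} holds rigorously on the logarithmic scale. We have not treated prefactors, irreversible noise, or the time that a sweep spends near the two absorbing states.

\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}
\newpage
\begin{center}
{\itshape\large Supplemental Material for:}\\[4pt]
{\large Cooperation under fluctuating environments that never reverse selection}
\end{center}

In this supplemental material, we first collect the properties of the action and evaluate it for the noises of the main text. We then prove Theorem 1 in Sections 3--5, and the sweep law in Section 6.

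We write $P_t=e^{tL}$ and $\|f\|_\rho=\langle|f|^\rho\rangle^{1/\rho}$. The parameters $\delta$ and $\eta$ are small, and the limit $N\to\infty$ is always taken first. Constants $C,C_1,\dots$ are independent of $N$ and $\delta$, but may depend on how close the densities considered are to $0$ and $1$. Constants implied by $O(\sqrt\eta)$ are absolute. Given the noise path, $n(t)$ is a time-inhomogeneous birth-death chain. It is monotone in its initial state, since two copies can be run together once they meet.

\section{Properties of the action}

By (A2),
\begin{equation}\label{g}
\tfrac45u\le g\le u\le\tfrac14,\qquad g(x,\xi)\le e^{|x-y|/4}g(y,\xi).
\end{equation}
The function $\Lambda_x$ is concave and nondecreasing, with $\Lambda_x(0)=0$. It is positive for $q>0$. Indeed, by the spectral gap, normalized functions with $\cE(f)\to0$ approach $\pm1$ in $L^2(\mu)$, so that $\langle gf^2\rangle\to\langle g\rangle>0$.

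Put $\Psi_x(q)=q^2/\Lambda_x(q)$. As a function of $\ln q$, $\ln\Psi_x$ has slopes between $1$ and $2$. As a function of $x$ it is $\frac14$-Lipschitz, by Eq.~(\ref{g}). Hence the equation $\Psi_x(Q(x))=Na(x)$ has a unique solution. We set
\[
p(x)=\frac{Q(x)}{Na(x)},\qquad\lambda(x)=\Lambda_x(Q(x))=Q(x)p(x),\qquad M=Np(\tfrac12)=4Q(\tfrac12),
\]
so that $S=N\int_{x_0}^1p\,dx$.

The same two facts show that $\ln Q$ and $\ln p$ are Lipschitz on compact subsets of $(0,1)$, uniformly in $N$. They also give $\ln\Psi_{1/2}(Q(x))-\ln\Psi_{1/2}(Q(\frac12))\le\ln(4a)+\frac18$, and therefore $\ln[Q(x)/Q(\frac12)]\le\frac12\ln(4a)+\frac18$. Thus
\begin{equation}\label{dom}
Np(x)\le M/\sqrt{a(x)} .
\end{equation}
Consequently $S$ is of the same order as $M$, and an interval of length at most $2\eta$ contributes $O(\sqrt\eta)M$ to $N\int p$.

Suppose that $s,b,c$ do not depend on $N$. Then $Q(x)$ increases to infinity with $N$, and Eq.~(\ref{action}) gives $\liminf M/\sqrt N>0$. Since the domain of $\cE$ is dense in $L^2(\mu)$, we have $\Lambda_x(q)/q\to\operatorname{ess\,inf}g(x,\cdot)$ as $q\to\infty$. If $\operatorname{ess\,inf}u=0$, it follows that $p=\Lambda_x(Q)/Q\to0$. This proves the claims about $S$ in Theorem 1. In both cases of that theorem we have
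\begin{equation}\label{regime}
M/\ln N\to\infty,\qquad M/N\to0,
\end{equation}
and Sections 3--5 use nothing else beyond (A1) and (A2).

\section{Discussion of the EN classes}

Here $s,b,c$ do not depend on $N$, and we use Eq.~(\ref{main}), whose proof is independent of this section.

\textbf{Arbitrary noise (Theorem 2).} We may assume $\operatorname{ess\,inf}u=0$, since otherwise $\phic$ is exponentially small. By Eq.~(\ref{g}), the limit $\Lambda_\infty=\lim_{q\to\infty}\Lambda_x(q)\in(0,\infty]$ does not depend on $x$. Monotone convergence in Eq.~(\ref{action}) gives
\begin{equation}\label{sqrt}
S/\sqrt N\to\sqrt{\Lambda_\infty}\int_{x_0}^1a^{-1/2}dx=2\sqrt{\Lambda_\infty}\arccos\sqrt{x_0}.
\end{equation}
If $\Lambda_\infty<\infty$, near-minimizers $f$ of Eq.~(\ref{Lambda}) satisfy $\langle uf^2\rangle\to0$ as $q\to\infty$. For every $\epsilon>0$,
\[
|\langle f\rangle|\le\mu(u\le\epsilon)^{1/2}+(\langle uf^2\rangle/\epsilon)^{1/2},\qquad\cE(f)\ge(1-\langle f\rangle^2)/\tau_c .
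\]
Letting $q\to\infty$ and then $\epsilon\to0$, we find
\[
\tau_c\Lambda_\infty\ge\mu(u>0)\ge\langle u\rangle^2/\langle u^2\rangle ,
\]
where the last step is the Cauchy-Schwarz inequality. For the telegraph noise of Theorem 2 that step is an equality. So is the first, because $\cE(f)=(\langle f^2\rangle-\langle f\rangle^2)/\tau_c$ and we may take $f\propto\mathbf 1_{u=0}$. This proves Theorem 2.

\textbf{Regularly varying noise.} The hypothesis of Theorem 3 forces $\operatorname{ess\,inf}u=0$, as otherwise $\alpha$ would be $1$. It gives $\Psi_x(\theta Q_N)/N\to\theta^{2-\alpha}$ for every $\theta>0$, so by monotonicity
\begin{equation}\label{Qlimit}
Q(x)/Q_N\to a(x)^\gamma .
\end{equation}
Dominated convergence, using Eq.~(\ref{dom}), yields the first relation in Eq.~(\ref{sweep}).

\textbf{Clipped OU noise.} Let $s=\max(s_0+\xi,0)$, capped as in the main text. The domain of $\cE$ embeds compactly in $L^2(\mu)$, and $\cE$ is lower semicontinuous. Hence $\Lambda_\infty$ is the minimum of $\cE(f)$ over normalized $f$ that vanish on $\xi>-s_0$. With $y=-\xi/\sigma$, the square-integrable solution of $-Lf=(\nu/\tau_c)f$ on $y>s_0/\sigma$ is $e^{y^2/4}D_\nu(y)$. Therefore $\Lambda_\infty=\nu/\tau_c$, with $\nu$ as in the main text, and $\alpha=0$. Equation~(\ref{sqrt}) gives the first line of Eq.~(\ref{table}).

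\textbf{Log-normal noise.} For OU noise, conjugation by the square root of the Gaussian density shows that $\Lambda_x(q)$ is the lowest eigenvalue of
\begin{equation}\label{schr}
-\frac{\sigma^2}{\tau_c}\frac{d^2}{d\xi^2}+\frac{\xi^2}{4\sigma^2\tau_c}-\frac1{2\tau_c}+q\,g(x,\xi)
\end{equation}
on $L^2(\mathbb R)$. Let $s=s_0e^\xi$. A test function of fixed shape supported in $[-\ln q-1,-\ln q]$ gives $\Lambda_x(q)\le(\ln q+1)^2/(4\sigma^2\tau_c)+O(1)$. Conversely, fix $\epsilon\in(0,1)$. For $\xi\ge-(1-\epsilon)\ln q$ the last term of Eq.~(\ref{schr}) is at least a positive constant times $q^\epsilon$. For all other $\xi$, the quadratic term is at least $(1-\epsilon)^2\ln^2q/(4\sigma^2\tau_c)$. Thus $\Lambda_x(q)\simeq\ln^2q/(4\sigma^2\tau_c)$. It follows that $\alpha=0$ and $Q_N\simeq\sqrt{N/\tau_c}\,\ln N/(4\sigma)$, which gives the second line of Eq.~(\ref{table}).

\textbf{OU noise with an isolated neutral point.} Suppose that $g(x,\xi)\simeq\kappa|\xi-\xi_*|^\beta$ as $\xi\to\xi_*$, and that $g$ is bounded away from zero outside every neighborhood of $\xi_*$. Then
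\begin{equation}\label{well}
\Lambda_x(q)\simeq e_\beta(\sigma^2/\tau_c)^{1-\alpha}(\kappa q)^\alpha,\qquad\alpha=2/(\beta+2).
\end{equation}
Indeed, by scaling, the right side is the lowest eigenvalue of $-(\sigma^2/\tau_c)d^2/d\xi^2+q\kappa|\xi-\xi_*|^\beta$. Compactly supported test functions, rescaled by $q^{-1/(\beta+2)}$, give the upper bound.

For the lower bound we use the standard localization argument~\cite{Simon}. Take smooth functions with $\chi_1^2+\chi_2^2=1$, where $\chi_1=1$ near $\xi_*$ and $\chi_1$ has compact support on which $g\ge(1-\epsilon)\kappa|\xi-\xi_*|^\beta$. Splitting a normalized $f$ into $\chi_1f$ and $\chi_2f$ changes the quadratic form of Eq.~(\ref{schr}) by $O(1)$. Per unit squared norm, the first piece has energy at least the right side of Eq.~(\ref{well}) with $\kappa$ replaced by $(1-\epsilon)\kappa$, up to $O(1)$. The second has energy at least of order $q\gg q^\alpha$. This proves Eq.~(\ref{well}).

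Taking $\kappa=ck$ gives Eq.~(\ref{beta}) and, since $e_2=1$, the last two lines of Eq.~(\ref{table}). For the fluctuating ratio, $\beta=1$ and $\kappa=sb/(1+sbx)$. Solving Eq.~(\ref{action}) and using Eq.~(\ref{dom}) gives Eq.~(\ref{ratio}).

\section{Upper bound on the CFP}

We first discard two very unlikely events. For any noise path, the generator of the population applied to $n(2N-n)$ equals
\[
N\left[2(N-n)(T_n^+-T_n^-)-T_n^+-T_n^-\right]\le-Na\le-\tfrac12\qquad(0<n<N).
\]
The mean absorption time is therefore at most $2N^2$, from any state and at any time. So absorption occurs after $t_N=4N^3$ with probability at most $2^{-N}$.

Next, divide $[0,t_N]$ by a grid of mesh $1/N$. The total jump rate is at most $N$, so the probability that some cell contains more than $M$ jumps is at most $4N^4/\lfloor M\rfloor!$. By Eq.~(\ref{regime}), both probabilities are $o(e^{-AM})$ for every $A$. We ignore these two events here and in Section 6.

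Call a time interval a \emph{$(y,\delta)$-leg} if $|x(t)-y|\le2\delta$ throughout it and $n$ increases over it by at least $N\delta-3M$. Here $\delta$ is small compared with $a(y)$.

\textbf{Lemma 1.} \emph{Fix $y_i$, $\delta_i$ and $\theta_i\in[\frac12,2]$ for $i=1,\dots,K$. For large $N$, the probability that $K$ given nonoverlapping time intervals, of lengths $\ell_i$, are $(y_i,\delta_i)$-legs is at most}
\begin{equation}\label{legs}
\prod_i\exp\left[-\theta_ip(y_i)(N\delta_i-3M)+\ell_i\omega_i\right],\qquad
\omega_i=(1+C_1\delta_i)\theta_i^2\lambda(y_i)-(1-C_1\delta_i)\Lambda_{y_i}\big(\theta_iQ(y_i)\big),
\end{equation}
\emph{where $C_1=C_1(y_i)$ is bounded on compact subsets of $(0,1)$.}

\emph{Proof.} Consider one leg and put $k=\theta p(y)$, which tends to $0$. The generator of the population multiplies $e^{kn}$ by
\[
Na(x)\left\{2(\cosh k-1)-g(x,\xi)\left[(1-x)(e^k-1)+x(1-e^{-k})\right]\right\}.
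\]
For $|x-y|\le2\delta$ and large $N$, this is at most
\[
U(\xi)=(1+C_1\delta)\theta^2\lambda(y)-(1-C_1\delta)\,\theta Q(y)\,g(y,\xi).
\]
Given the noise, $\exp[kn(t)-\int U\,dt]$, killed when $x$ leaves this range, is a supermartingale. Whatever the state at the start of the interval, the conditional probability of a leg is thus at most $\exp[-k(N\delta-3M)+\int U\,dt]$. These bounds multiply, by the Markov property.

By the Feynman-Kac formula, the noise average of $\prod_i\exp\int U_i\,dt$ is the matrix element, between constant functions, of a product of operators $e^{\ell_i(L+U_i)}$ and contractions $P_t$. Each $L+U_i$ is self-adjoint. Its spectrum is bounded above by $\omega_i$, by Eq.~(\ref{Lambda}) and the concavity of $\Lambda_y$. \hfill$\square$

An \emph{upcrossing} of $[y,y']\subset(0,1)$ is a time interval that starts with $n=\lceil Ny\rceil$ and ends with $n=\lceil Ny'\rceil$. Divide $[y,y']$ at points $y_j$ with spacing $\delta$. For each $j$, consider the time from the last arrival at $\lceil Ny_j\rceil$ that precedes the first arrival at $\lceil Ny_{j+1}\rceil$, up to that first arrival. These intervals do not overlap. Rounded inward to the grid, they are $(y_j,\delta)$-legs.

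Choose $\theta_j=1-2C_1\delta$. Concavity gives $\Lambda_y(\theta Q(y))\ge\theta\lambda(y)$ for $\theta\le1$, so $\omega_j\le0$. For $K$ legs there are at most $(4N^4+1)^{2K}=e^{o(M)}$ choices of endpoints. We sum Eq.~(\ref{legs}) over these choices and then let $\delta\to0$, using the Lipschitz bound on $\ln p$. For fixed closed intervals $I_1,\dots,I_m\subset(0,1)$, this gives
\begin{equation}\label{up}
\PP(\text{the path makes successive upcrossings of }I_1,\dots,I_m)\le\exp\Big[-N\sum_j\int_{I_j}p\,dx+o(M)\Big].
\end{equation}
Fixation requires an upcrossing of $[x_0+\eta,1-\eta]$. Letting $\eta\to0$ and using Eq.~(\ref{dom}), we obtain $\ln\phic\le-S+o(M)$.

\section{Lower bound on the CFP}

We construct a favorable noise history on a bounded number of time windows, and then steer the population through them.

\textbf{The noise.} Assumption (A1) has two known consequences. By Gross's theorem~\cite{Gross}, for each $\rho>2$ there is a time $t_\rho$ such that
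\begin{equation}\label{hyper}
\|P_{t_\rho}f\|_\rho\le\|f\|_2 .
\end{equation}
By reverse hypercontractivity~\cite{MOS}, for every $t_0>0$ and all bounded $f,h\ge0$,
\begin{equation}\label{reverse}
\langle fP_{t_0}h\rangle\ge\|f\|_\rho\|h\|_\rho,\qquad\rho=1-e^{-2t_0/C_0}\in(0,1).
\end{equation}
We recall the argument for Eq.~(\ref{reverse}), which applies to any state space. By approximation, take $f,h$ bounded away from zero. Put $F=P_tf$ and $\rho(t)=1-(1-\rho)e^{4t/C_0}$ for $t<t_0/2$. Then
\[
\langle F^{\rho(t)}\rangle\frac{d}{dt}\ln\|F\|_{\rho(t)}=\frac{\dot\rho(t)}{\rho(t)^2}\Big\langle F^{\rho(t)}\ln\frac{F^{\rho(t)}}{\langle F^{\rho(t)}\rangle}\Big\rangle+\langle F^{\rho(t)-1}LF\rangle .
\]
By the Stroock-Varopoulos inequality, the last term is at least $4[1-\rho(t)]\rho(t)^{-2}\cE(F^{\rho(t)/2})$. By (A1), the derivative is therefore nonnegative. Letting $t\to t_0/2$ gives $\exp\langle\ln P_{t_0/2}f\rangle\ge\|f\|_\rho$, and likewise for $h$. Jensen's inequality, applied to $\langle P_{t_0/2}f\,P_{t_0/2}h\rangle$, gives Eq.~(\ref{reverse}).

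\textbf{Lemma 2.} \emph{Consider a bounded number of consecutive windows of lengths $\ell_i\to\infty$, separated by gaps of fixed length $t_0>0$. Let $V_i\ge0$ be bounded functions of $\xi$, which may depend on $N$, and let $W_i$ be the integral of $V_i(\xi(t))$ over window $i$. Let $\lambda_i$ be the bottom of the spectrum of $-L+V_i$, and suppose that $\ell_i\lambda_i=O(M)$. Then there are numbers $w_i$, each determined by $V_i$ and $\ell_i$, with $0\le w_i\le\ell_i\lambda_i+o(M)$ and}
\begin{equation}\label{noisecost}
\PP(W_i\le w_i\text{ for all }i)\ge\exp\Big[-\sum_i(\ell_i\lambda_i-w_i)-o(M)\Big].
\end{equation}

\emph{Proof.} First take a single window and put $Z=\EE e^{-W}$. Let $f\ge0$ with $\|f\|_2=1$. We drop $V$ during the first and last $t_\rho$ units of time, and use H\"older's inequality, Eq.~(\ref{hyper}) and $e^{-W}\le1$. This gives
\[
\langle f\,e^{(\ell+2t_\rho)(L-V)}f\rangle\le\EE\left[P_{t_\rho}f(\xi(0))\,e^{-W}P_{t_\rho}f(\xi(\ell))\right]\le Z^{1-2/\rho}.
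\]
The supremum of the left side over such $f$ is $e^{-(\ell+2t_\rho)\lambda}$. Since $\ell\to\infty$ and $\rho$ is arbitrary, $-\ln Z\le\ell\lambda+o(M)$.

Define $J\ge0$ by $e^{-J}=\sup_{w\ge0}e^{-w}\PP(W\le w)$. Then
\[
Z=\int_0^\infty e^{-w}\PP(W\le w)\,dw\le\int_0^\infty\min(e^{-J},e^{-w})\,dw=(1+J)e^{-J},
\]
so $J\le\ell\lambda+o(M)$. Choose $w$ with $e^{-w}\PP(W\le w)\ge e^{-J}/2$. Then $w\le J+\ln2$, and the lemma holds for one window.

We now use induction on the number of windows. Put $m_i=e^{w_i-\ell_i\lambda_i}$. Let $f$ be the conditional probability that $W_j\le w_j$ for all $j\le i$, given the noise at the end of window $i$. Let $h$ be the conditional probability that $W_{i+1}\le w_{i+1}$, given the noise at the start of window $i+1$. Since $\mathbf 1_{W_j\le w_j}\le e^{w_j-W_j}$, reversibility and the Feynman-Kac formula give
\[
\|f\|_2\le m_1\cdots m_i,\qquad\|h\|_2\le m_{i+1}.
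\]
By induction, $\|f\|_1$ and $\|h\|_1$ are at least $e^{-o(M)}$ times these respective bounds. For the fixed $\rho$ of Eq.~(\ref{reverse}), H\"older's inequality gives $\|f\|_1^{2-\rho}\le\|f\|_\rho^{\rho}\,\|f\|_2^{2-2\rho}$. Hence $\|f\|_\rho\ge m_1\cdots m_ie^{-o(M)}$, and similarly $\|h\|_\rho\ge m_{i+1}e^{-o(M)}$. The probability for $i+1$ windows is $\langle fP_{t_0}h\rangle$, so Eq.~(\ref{reverse}) completes the induction. \hfill$\square$

\textbf{The population at interior densities.} In the next two lemmas the noise path is fixed. The estimates are uniform over the paths and starting points allowed.

\textbf{Lemma 3.} \emph{Let $y\in[\eta,1-\eta]$, $\ell=\delta/p(y)+\delta^2$ and $0\le\Gamma\le5\delta/4$. Suppose that $x(0)\ge y$ and $\int_0^\ell g(y,\xi(t))\,dt\le\Gamma+\delta^2$. Then, for large $N$,}
\[
\PP\left[x(\ell)\ge y+a(y)(2\delta-\Gamma)-C_2\delta^2\right]\ge\exp\left[-Q(y)\delta-C\delta^2M\right].
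\]

\emph{Proof.} By monotonicity, take $n(0)=\lceil Ny\rceil$. Write $p=p(y)$, and let $\tilde\PP$ be the law of the chain with rates $NT^\pm e^{\pm p}$. Under $\tilde\PP$,
\[
x(t)=x(0)+\int_0^t(T^+e^p-T^-e^{-p})\,dt'+Y(t),
\]
where $Y$ is a martingale with $\tilde\EE\,Y(\ell)^2\le2\ell/N=O(1/M)$. By Doob's inequality, the event $\Omega=\{\sup_{t\le\ell}|Y(t)|\le M^{-1/4}\}$ has $\tilde\PP(\Omega)\ge1/2$ for large $N$.

While $|x-y|\le2\delta$, the drift equals $a(y)\{2p[1+O(\delta)]-g(y,\xi)[1+O(\delta)]\}$. On $\Omega$ we therefore have, up to the first exit from this range,
\[
x(t)=y+a(y)\Big[2pt-\int_0^tg(y,\xi)\,dt'\Big]+O(\delta^2).
\]
The right side stays within $\delta$ of $y$, so no exit occurs. At $t=\ell$ it gives the required lower bound on $x(\ell)$.

The likelihood ratio satisfies
\begin{align*}
\ln\frac{d\PP}{d\tilde\PP}&=-Np\,[x(\ell)-x(0)]+N\int_0^\ell\left[T^+(e^p-1)+T^-(e^{-p}-1)\right]dt\\
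&=-NpY(\ell)-\tfrac12Np^2[1+O(p)]\int_0^\ell(T^++T^-)\,dt .
\end{align*}
On $\Omega$ the first term is $o(M)$. Since $T^++T^-\le a(x)[2+g(x,\xi)]$, the last integral is at most $2a(y)\ell(1+C\delta)+O(\delta)$. As $Na(y)p^2\ell=Q(y)\delta+o(M)$, the lemma follows. \hfill$\square$

\textbf{The population near the absorbing states.} The next proof compares the chain with a geometric law, as in Kendall's solution of the linear birth-death process~\cite{Kendall}.

\textbf{Lemma 4.} \emph{Let $\eta\le1/10$, $\ell\to\infty$ and $N/(\ell\ln N)\to\infty$, and suppose that $\int_0^\ell u\,dt\le1/4$. For large $N$, each of the following has probability at least $e^{-5\eta N/\ell}$: (i) $x(\ell)\ge\eta$, starting from $n(0)\ge1$; (ii) $x(\ell)=1$, starting from $x(0)\ge1-\eta$.}

\emph{Proof.} For (i), take $n(0)=1$ and let $G(t,m)=\PP(n(t)>m)$, $R_m^-=NT_m^+$ and $R_m^+=NT_{m+1}^-$. For (ii), let $G(t,m)$ be the probability of fixation by time $\ell$, starting with $m$ defectors at time $\ell-t$. In this case put $R_m^\mp=NT_{N-m}^\pm$ and read the noise backward in time. The forward equation in case (i) and the backward equation in case (ii) both give
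\begin{equation}\label{G}
\partial_tG(m)=R_m^-[G(m-1)-G(m)]+R_m^+[G(m+1)-G(m)],\qquad G(0,m)=\mathbf 1_{m=0}.
\end{equation}
With $k_m=m(1-m/N)$, we have $R_0^-=0$, $R_m^-\ge k_m(1-u)$ and $R_m^+\le k_m(1+u)+2$.

Let $F(t,m)=\zeta(t)[1-z(t)]^m$, where
\[
\dot z=-z^2/2+2uz,\qquad\dot\zeta=-2z\zeta,\qquad z(0)=\zeta(0)=1 .
\]
Since $u\le1/4$, we have $0<z\le1$. The function $1/z$ solves a linear equation, which gives $2/(2+t)\le z\le4/(2+t)$. Hence $\zeta(\ell)\ge(1+\ell/2)^{-8}$.

For $1\le m\le N/2$, the right side of Eq.~(\ref{G}), evaluated on $F$, is
\[
\zeta z(1-z)^{m-1}\left[R_m^--R_m^+(1-z)\right]\ge\zeta z(1-z)^{m-1}\left[m(z/2-2u)-2(1-z)\right]=\partial_tF .
\]
For $m=0$ it is $-R_0^+\zeta z\ge\dot\zeta$. Thus $F$ is a subsolution with the same initial values as $G$. The maximum principle on $0\le m\le m_*=\lfloor N/2\rfloor$ gives $G\ge F-\max_{t\le\ell}F(t,m_*)$. For $m\le\eta N$ we conclude that
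\[
G(\ell,m)\ge e^{-[4\eta+o(1)]N/\ell}-e^{-[1+o(1)]N/\ell}\ge e^{-5\eta N/\ell}.\qquad\square
\]

\textbf{Assembling the windows.} Fix $\eta<\min(1/100,1-x_0)$, with $\eta<x_0/2$ if $x_0>0$. Then fix a small $\delta$, and use gaps of length $t_0=\delta^2$. Let $y_1=\eta$ if $x_0=0$, and $y_1=x_0-\eta$ otherwise.

As long as $y_i<1-\eta$, we define an \emph{interior window} by
\[
V_i=Q(y_i)\,g(y_i,\cdot),\qquad\ell_i=\delta/p(y_i),\qquad\text{so that}\quad\ell_i\lambda_i=Q(y_i)\delta .
\]
With $w_i$ from Lemma 2, put $\Gamma_i=w_i/Q(y_i)\le\delta+o(1)$ and
\[
y_{i+1}=y_i+a(y_i)(2\delta-\Gamma_i)-C_2\delta^2 .
\]
These points are deterministic. Each step lies between $a(y_i)\delta/2$ and $\delta/2$, so the level $1-\eta$ is reached after at most $C/\delta$ steps.

We add an \emph{end window} after the interior windows and, if $x_0=0$, another one before them. An end window has $V=Mu$ and $\ell=\sqrt\eta\,N/M$. Its eigenvalue is $\Lambda_0(M)\le4e^{1/8}\lambda(\frac12)\le2M^2/N$, so $\ell\lambda\le2\sqrt\eta M$. When $W\le w$, the integral of $u$ over this window and the following gap is at most $2\sqrt\eta+\delta^2/4+o(1)\le1/4$.

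Now condition on a noise path with $W_i\le w_i$ in all windows. Apply Lemma 3 or Lemma 4 to each window together with the gap that follows it. The resulting events carry the population from $n_0$ through the levels $y_1,y_2,\dots$ to fixation. Including the noise cost in Eq.~(\ref{noisecost}), each end window contributes at most $7\sqrt\eta M+o(M)$ to $-\ln\phic$. Interior window $i$ contributes at most
\[
Q(y_i)(\delta-\Gamma_i)+Q(y_i)\delta+C\delta^2M\le Np(y_i)(y_{i+1}-y_i)+C'\delta^2M .
\]
Summing, and using the Lipschitz bound on $\ln p$ and Eq.~(\ref{dom}), we obtain
\[
-\ln\phic\le S+C\delta M+O(\sqrt\eta)M+o(M).
\]
We let $\delta\to0$ and then $\eta\to0$. Together with Section 3, this proves $-\ln\phic\simeq S$.

\section{MFT of the auxiliary model}

Let $\phic^+$ be the CFP starting from $n_0+1$. We show that, for large $N$,
\begin{equation}\label{MFT}
\frac1{4N\phic^+}\le\tau\le\frac{8(t_N+t_4)}{\phic},
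\end{equation}
where $t_N=4N^3$ and $t_4$ is the time in Eq.~(\ref{hyper}) for $\rho=4$. Sections 3 and 4 apply to both $\phic$ and $\phic^+$, and $S/\ln N\to\infty$. Hence Eq.~(\ref{MFT}) completes the proof of Theorem 1.

Fixation by time $t$ requires a jump $n_0\to n_0+1$ before $t$ that is followed by fixation without a return to $n_0$. Jumps occur at rate at most $N$ and the noise is stationary, so the expected number of such jumps is at most $Nt\phic^+$. Taking $t=1/(2N\phic^+)$ gives the lower bound.

For the upper bound, let $H$ be the probability, given the noise, that cooperators fixate in the original chain by time $t_N$. Then $\EE H\ge\phic-2^{-N}\ge\phic/2$. By monotone coupling, the auxiliary chain fixates within time $t_N$ with conditional probability at least $H$, whatever its initial state. Define
\[
\mathcal Kf(\xi)=\EE\left[(1-H)f(\xi(t_N+t_4))\mid\xi(0)=\xi\right].
\]
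Jensen's inequality, the Cauchy-Schwarz inequality and Eq.~(\ref{hyper}) give
\[
\|\mathcal Kf\|_2^2\le\left[\EE(1-H)^4\right]^{1/2}\|P_{t_4}f\|_4^2\le(1-\phic/2)^{1/2}\|f\|_2^2 .
\]
The probability of no fixation by time $j(t_N+t_4)$ is thus at most $\langle\mathcal K^j1\rangle\le(1-\phic/2)^{j/4}$. Summing over $j\ge0$ gives the upper bound.

\section{Duration of a successful sweep}

It remains to prove the second relation in Eq.~(\ref{sweep}). Fix a small $\epsilon>0$, and divide $[y,y']$ into intervals $[z,z+\delta]$. We show that, for small enough $\delta$, each of the numbers
\[
\frac{Q(z)\,\Theta(z,z+\delta)}{N\delta}
\]
lies within $2\epsilon$ of $\gamma$ with conditional probability tending to $1$. Summing over $z$, using Eq.~(\ref{Qlimit}), and letting $\delta$ and $\epsilon$ tend to zero then proves the theorem.

First we rule out backtracking. Suppose that the path visits $\lceil Nz\rceil$, later falls to $\lceil N(z-\delta)\rceil$, and then fixates. For every small $\eta$, it makes successive upcrossings of $[x_0+\eta,z]$ and $[z-\delta,1-\eta]$. By Eq.~(\ref{up}), this has probability at most $\exp[-S-N\int_{z-\delta}^zp\,dx+o(M)]$, which is $o(\phic)$.

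On every other fixating path, the interval between the first visits to $\lceil Nz\rceil$ and $\lceil N(z+\delta)\rceil$, rounded inward to the grid, is a $(z,\delta)$-leg. Write its length as $vN\delta/Q(z)$. Rounding changes $v$ by $o(1)$. This leg is preceded by an upcrossing of $[x_0+\eta,z]$ and followed by an upcrossing of $[z+\delta,1-\eta]$.

We repeat the union bound that led to Eq.~(\ref{up}). The two upcrossings are cut into arbitrarily fine legs, while the middle leg keeps its size $\delta$ and has its own parameter $\theta$. For that leg, the hypothesis of Theorem 3 gives $\omega\le\lambda(z)(\theta^2-\theta^\alpha+C\delta)$ for large $N$, where $C$ depends only on $y$ and $y'$. Also, $\int_z^{z+\delta}p\,dx\le p(z)\delta(1+C\delta)$. Letting $\eta\to0$, we find that the paths with $v$ in a set $I$ have total probability at most
\begin{equation}\label{duration}
\exp\Big\{-S+o(M)-Np(z)\delta\,\inf_{v\in I}\left[\theta-1-v(\theta^2-\theta^\alpha+C\delta)-C\delta\right]\Big\}.
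\end{equation}

Near $\theta=1$ we have $\theta^2-\theta^\alpha=(\theta-1)/\gamma+O((\theta-1)^2)$. For $I=[0,\gamma-\epsilon]$, choose $\theta$ slightly above $1$. For $I=[\gamma+\epsilon,\infty)$, choose $\theta$ slightly below $1$. Both choices depend only on $\epsilon$ and $\alpha$. For small $\delta$, the infimum in Eq.~(\ref{duration}) is attained at $v=\gamma-\epsilon$ in the first case and at $v=\gamma+\epsilon$ in the second. In both cases it equals
\[
|\theta-1|\,\epsilon/\gamma+O((\theta-1)^2)+O(\delta)>0 .
\]
Since $Np(z)$ is of order $M$ and $\phic=e^{-S+o(M)}$, both events have probability $o(\phic)$. This completes the proof of Theorem 3. The closed form in Eq.~(\ref{product}) follows from Euler's reflection formula.

\end{document}
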